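\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ds}{\mathcal{D}^*}
\newcommand{\en}[1]{|||#1|||}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newenvironment{proof}{\noindent{\it Proof.}}{\hfill$\Box$\par\medskip}

\begin{document}

\begin{center}
\textbf{\Large Identification of product-form parameters in nonlocal diffusion:\\ \smallskip
error estimates with optimal dependence on the noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the least-squares identification of the parameter $\vartheta(x,y)$ of a nonlocal steady diffusion equation of order $2s$ from one interior observation. We show that the error estimate stated by D'Elia and Gunzburger for general two-point parameters cannot hold, because such parameters are not identifiable. We then consider $\vartheta(x,y)=q(x)q(y)$, with $q\in W^{r,\infty}$ known outside the domain. For Lipschitz domains, fractional kernels with Lipschitz amplitude, and uniformly positive sources in $H^{1/2}$, we prove unweighted $L^2$ error estimates for finite element approximations of a parameter lying well inside the admissible set. No regularity of the state is assumed, and the state and parameter grids are independent. If the admissible set is bounded in $W^{r,\infty}$, then fine enough grids give the error $O(\delta^{r/(r+2s)})$ for noise level $\delta$. Examples show that this exponent cannot be improved for any dimension, any $s\in(0,1)$, and any integer $r\ge1$. A separate estimate, for piecewise constant elements, covers discontinuous parameters and kernels of order zero.
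\end{abstract}

\section{Introduction}
Nonlocal diffusion operators model anomalous transport, jump processes, and peridynamic heat conduction; see \cite{acta,dglz}. For a bounded domain $\Omega\subset\R^n$ with interaction domain $\Omega_{\mathcal I}$, the steady problem reads
\begin{equation}\label{strong}
-2\int_{\R^n}\big(u(y)-u(x)\big)\vartheta(x,y)\gamma(x,y)\,dy=f(x)\quad\mbox{in }\Omega,\qquad u=0\quad\mbox{in }\Omega_{\mathcal I},
\end{equation}
where the kernel $\gamma$ behaves like $|x-y|^{-n-2s}$ near the diagonal. The diffusion parameter $\vartheta$ can seldom be measured directly and has to be inferred from an observation $\widehat u$ of the state.

D'Elia and Gunzburger \cite{dg} proposed to minimize $\|u-\widehat u\|_{L^2(\Omega)}$ over a bounded set of Lipschitz parameters. They discretize the state with elements of degree $m$ and size $1/N$, and the parameter with elements of degree $l$ and size $1/M$. Their main result, Theorem 4.1 in the arXiv version of \cite{dg}, concerns an optimal pair $\vartheta^*\in W^{l+1,\infty}$, $u^*\in H^{m+t}$, with $f\in H^{m+t}$ and $t\in[s,1]$. In the notation of Section \ref{sec:nl}, it states that every discrete minimizer $\vartheta_M^*$ satisfies
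\begin{equation}\label{old}
\iint|\vartheta^*-\vartheta_M^*|\,\Ds u^*\cdot\Ds u^*\,dy\,dx\le K\big(N^s\delta+N^{-(m+t-2s)}+N^sM^{-(l+1)}\big),
\end{equation}
where $\delta=\|\widehat u-u^*\|_{L^2(\Omega)}$. This is modeled on an estimate for partial differential equations in \cite{bk}. For the local problem, $L^2$ error estimates were obtained in \cite{falk,jz,wz} and H\"older stability in \cite{bcdpw}. Later work on nonlocal problems has addressed reaction coefficients \cite{oq,zd} and the recovery of a parameter $q(x)q(y)$ from exterior measurements \cite{covi}. For the latter problem, the finite element rates in the interior are logarithmic \cite{drr}. We know of no later error estimate for the diffusion parameter in \eqref{strong} with interior data.

We first show that \eqref{old} is false: two different smooth parameters can produce the same smooth state. Some structure must therefore be imposed. We take $\vartheta(x,y)=q(x)q(y)$, with $q$ known outside $\Omega$, as in the fractional conductivity equation \cite{covi}. Any known symmetric Lipschitz two-point factor, bounded between positive constants, may be included in the kernel.

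Our main result is Theorem \ref{main}. Suppose that $\Omega$ and the amplitude of the kernel are Lipschitz, that $f\in H^{1/2}(\Omega)$ is uniformly positive, and that $q^*\in W^{r,\infty}$ lies well inside an admissible set bounded in $W^{k,\infty}$, $1\le k\le r$. Then, for every $s\in(0,1)$ and under standard approximation assumptions,
\begin{equation}\label{new1}
\|q^*-q_M^*\|_{L^2}\le K\big(\delta+N^{-\alpha}+M^{-r-\beta}\big)^{k/(k+2s)}.
\end{equation}
Here $\alpha$ is arbitrarily close to $\min\{s+\frac12,1\}$, while $\beta=2s$ for $s<\frac12$ and $\beta$ is arbitrarily close to $1$ otherwise. If also $r\ge2s$ and the parameter space has the usual approximation and inverse properties in $H^{2s}$, then
\begin{equation}\label{new2}
\|q^*-q_M^*\|_{L^2}\le K\big(M^{2s}\delta+M^{2s}N^{-\alpha}+M^{-r+2s-\beta}\big).
\end{equation}
These estimates differ from \eqref{old} in three ways.
\begin{itemize}
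\item The norm is unweighted, and no term grows when the state grid is refined. For $s<\frac12$ and $r=l+1$, the term $N^sM^{-(l+1)}$ becomes $M^{-(l+1)}$, the order of the interpolation error.
\item No regularity of the state is assumed. In general $u^*\notin H^{s+1/2}$ \cite{bn}, and then the right-hand side of \eqref{old} cannot tend to zero if $s\ge\frac12$.
\item For $k=r$ and fine grids the error is $O(\delta^{r/(r+2s)})$, and under these assumptions no method can guarantee a better exponent. For $s<\frac12$ and $u^*\notin H^{s+1/2}$, the right-hand side of \eqref{old} is at best of order $\delta^{1-2s}$, which is slower for every $r\ge1$.
\end{itemize}

The analysis starts from an exact identity between two parameters and their states, Lemma \ref{identity}. Testing with a relative parameter error is an idea from the local theory \cite{bcdpw,jz,wz}. The cancellation we use is the one behind the fractional Liouville reduction of \cite{covi}, and the symmetric choice of test functions recalls \cite{bo}. The use of a negative norm of the parameter approximation error goes back to Falk \cite{falk}.

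Section \ref{sec:nl} contains notation and regularity estimates. In Section \ref{sec:control} we give the counterexample and prove stability for product parameters. In Section \ref{sec:fe} we derive the error estimates, and in Section \ref{sec:sharp} we prove the lower bound. Section \ref{sec:concl} lists the questions left open.

\section{Nonlocal volume-constrained problems}\label{sec:nl}
\subsection{Notation}
Let $\Omega$ be a bounded Lipschitz domain. States are extended by zero to $\R^n$, and parameters are defined on the whole space. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product, $H^\mu=H^\mu(\R^n)$, and $\|\cdot\|_{j,\infty}$ for the $W^{j,\infty}$ norm. We also set
\[
\|b\|_{-1,\infty}:=\sup\Big\{\Big|\int bv\,dx\Big|:\ \|v\|_{W^{1,1}(\R^n)}\le1\Big\},\qquad D_hv:=v(\cdot+h)-v,
\]
and $d(x):={\rm dist}(x,\R^n\setminus\Omega)$, $S_\rho:=\{0<d\le\rho\}$. Generic constants $K$ do not depend on the grids, the noise level, or the increments and lengths $h,\tau,\rho,\lambda$. They depend on kernels and parameters only through their lower bounds and the norms assumed finite.

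By Plancherel's theorem,
\begin{equation}\label{diff}
\|D_hv\|_{H^\mu}\le K|h|^{\theta}\|v\|_{H^{\mu+\theta}},\qquad 0\le\theta\le1.
\end{equation}
We have $|S_\rho|\le K\rho$, and the Hardy and trace inequalities \cite[Chapter 1]{gris} give
\begin{equation}\label{strip}
\|v\|_{L^2(S_\rho)}\le K\rho^\mu\|v\|_{H^\mu}\quad(0\le\mu<\tfrac12),\qquad \|v\|_{L^1(S_\rho)}\le K\rho\|v\|_{W^{1,1}(\R^n)}.
\end{equation}

\subsection{The kernel}
For an interaction radius $\varepsilon>0$, let
\[
\gamma(x,y)=\sigma(x,y)\,|x-y|^{-n-2s}\,{\bf 1}_{\{|x-y|<\varepsilon\}},
\]
where the amplitude $\sigma$ is measurable, symmetric, and bounded between positive constants. Following \cite{dg}, {\bf Case 1} means $s\in(0,1)$ and {\bf Case 2} means $s=0$. The set $\Omega_{\mathcal I}$ is the exterior collar of $\Omega$ of width $\varepsilon$. The operator $\Ds$ of the nonlocal vector calculus \cite{dglz} enters only through
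\[
(\Ds u\cdot\Ds v)(x,y)=\big(u(y)-u(x)\big)\big(v(y)-v(x)\big)\gamma(x,y).
\]
We define
\[
\Gamma(u,v)(x):=\int\Ds u\cdot\Ds v\,dy,\qquad \A_\vartheta(u,v):=\iint\vartheta\,\Ds u\cdot\Ds v\,dy\,dx,\qquad \en{v}^2:=\A_1(v,v).
\]
The space $V_c$ consists of the $v\in L^2$ that vanish outside $\Omega$ and have $\en v<\infty$. It is a Hilbert space on which $\|v\|\le K\en v$, and in Case 1 its norm is equivalent to the $H^s$ norm \cite{dg,dglz}. For symmetric $\vartheta$ bounded between positive constants, the state $u(\vartheta)\in V_c$ is the unique solution of
\begin{equation}\label{weak}
\A_\vartheta(u,v)=(f,v)\qquad\forall\,v\in V_c.
\end{equation}
If $\vartheta(x,y)=q(x)q(y)$, we write $\A_q$ and $u(q)$. Our main assumption on the data is
\begin{equation}\tag{H}
s\in(0,1),\qquad \sigma\mbox{ is Lipschitz},\qquad f\in H^{1/2}(\Omega),\qquad f\ge f_0>0.
\end{equation}

\subsection{Regularity of solutions}
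Let $s\in(0,1)$. Fix $0<\eta<(1-s)/2$, with $\eta<|s-\frac12|$ if $s\ne\frac12$, and set
\begin{equation}\label{exps}
\nu:=s+\tfrac12-\eta,\qquad \nu_0:=\min\{\nu,2s\},\qquad
(\alpha,\beta):=\begin{cases}(\nu,\,2s)& s<\frac12,\\ (1-2\eta,\,1-2\eta)& s\ge\frac12.\end{cases}
\end{equation}
Thus $2s<\nu<1$ if $s<\frac12$, and $1<\nu<2s$ if $s>\frac12$. In all cases $\alpha=\nu+\nu_0-2s$ and $\beta\le2s$.

We use the following shift theorem for Lipschitz domains: for $z\in V_c$ and $0\le\theta<\frac12$,
\begin{equation}\label{shift}
\|z\|_{H^{s+\theta}}\le K\|(-\Delta)^sz\|_{H^{\theta-s}(\Omega)}.
\end{equation}
It follows by interpolation between the energy estimate and the bound from $B^{1/2-s}_{2,1}(\Omega)$ to $B^{s+1/2}_{2,\infty}(\R^n)$ for the solution operator, proved in \cite{bln}; see also \cite[(1.11)]{bn}. The next lemma transfers it to our operators. Part (iii) is a quantitative form of known interior regularity \cite{bwz}.

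\begin{lemma}\label{reg}
Let $s\in(0,1)$, and let $\sigma$ and $q$ be Lipschitz and bounded between positive constants. Let $z\in V_c$ satisfy $\A_q(z,v)=(g,v)$ for all $v\in V_c$. The following estimates hold whenever their right-hand sides are finite.
\begin{enumerate}
\item[(i)] $|\A_q(v,w)|\le K\big(\|(-\Delta)^sv\|_{L^2(\Omega)}+\|v\|_{H^s}\big)\|w\|$ for $v,w\in V_c$.
\item[(ii)] $\|(-\Delta)^sz\|_{L^2(\Omega)}+\|z\|_{H^{\nu_0}}\le K\|g\|$ and $\|z\|_{H^\nu}\le K\|g\|_{H^{1/2}(\Omega)}$.
\item[(iii)] If $s\ge\frac12$, $\mu\in\{0,\eta\}$, and $0<\rho\le{\rm diam}\,\Omega$, there is a function $z_\rho$, equal to $z$ on $\{d>\rho\}$, with $\|z_\rho\|_{H^{2s+\mu}}\le K\rho^{\nu-2s-\mu}\|g\|_{H^\mu(\Omega)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a(x)=\sigma(x,x)q(x)^2$, $\ell=\min\{|h|,1\}$, and
\[
\kappa_h(x)=\sigma(x,x+h)q(x)q(x+h){\bf 1}_{\{|h|<\varepsilon\}}-a(x),\qquad Rv=-2\int_{\R^n}\kappa_h\,D_hv\,\frac{dh}{|h|^{n+2s}}.
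\]
We have $\|\kappa_h\|_{0,\infty}\le K\ell$ and $\|\kappa_h\|_{1,\infty}\le K$. By interpolation, multiplication by $\kappa_h$ has norm at most $K\ell^{1-\mu}$ on $H^\mu$, $0\le\mu\le1$. Hence, by \eqref{diff},
\begin{equation}\label{R}
\|Rv\|_{H^\mu}\le K\|v\|_{H^{s+\mu}}\int\frac{\ell^{1-\mu+s}}{|h|^{n+2s}}\,dh\le K\|v\|_{H^{s+\mu}},\qquad 0\le\mu<1-s.
\end{equation}
Restrict the integral defining $\A_q(v,w)$ to $|x-y|>\rho$, use symmetry to replace $w(y)-w(x)$ by $-2w(x)$, and let $\rho\to0$. With a constant $c_s=c(n,s)>0$, this gives
\begin{equation}\label{split}
\A_q(v,w)=c_s\langle(-\Delta)^sv,aw\rangle+(Rv,w).
\end{equation}
Since $C_c^\infty(\Omega)$ is dense in $V_c$, (i) follows. Moreover, $(-\Delta)^sz=(g-Rz)/(c_sa)$ in $\Omega$. The energy estimate, \eqref{R}, and \eqref{shift} give the first bound in (ii), which contains the second if $s\ge\frac12$. If $s<\frac12$, they give
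\[
\|z\|_{H^{2s+\mu}}\le K\big(\|g\|_{H^\mu(\Omega)}+\|z\|_{H^{s+\mu}}\big),\qquad 0\le\mu<\tfrac12-s,
\]
and finitely many iterations prove the second bound.

For (iii), write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Let $P\in L^1$ be the Bessel kernel with Fourier transform $\langle\xi\rangle^{-2s}$, multiplied by a smooth function that is supported in the unit ball and equals one at the origin. Then $\widehat P$ is the convolution of $\langle\xi\rangle^{-2s}$ with a Schwartz function of integral one. The mean value theorem and Peetre's inequality give $|\widehat P(\xi)-\langle\xi\rangle^{-2s}|\le K\langle\xi\rangle^{-2s-1}$. Therefore
\[
|\widehat P(\xi)|\le K\langle\xi\rangle^{-2s},\qquad \big|1-|\xi|^{2s}\widehat P(\xi)\big|\le K\langle\xi\rangle^{-1}.
\]
Since $s+\mu\le\nu$, (ii) and \eqref{R} provide $F$ with $F=(-\Delta)^sz$ in $\Omega$ and $\|F\|_{H^\mu}\le K\|g\|_{H^\mu(\Omega)}$. Set $P_\rho=\rho^{2s-n}P(\cdot/\rho)$ and $z_\rho=z-P_\rho*\big((-\Delta)^sz-F\big)$. Then $z_\rho=z$ on $\{d>\rho\}$, and
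\[
|\widehat z_\rho(\xi)|\le K\langle\rho\xi\rangle^{-1}|\widehat z(\xi)|+K\rho^{2s}\langle\rho\xi\rangle^{-2s}|\widehat F(\xi)|.
\]
Because $\rho\langle\xi\rangle\le K\langle\rho\xi\rangle$ and $0\le2s+\mu-\nu\le1$, (iii) follows.
\end{proof}

The next lemma shows that the boundary singularity of the state is harmless in two $L^1$ estimates.

\begin{lemma}\label{L1}
Assume {\rm(H)}. Let $z$ and $g$ be as in Lemma \ref{reg}, and let $u=u(p)$, where $p$ is Lipschitz and bounded between positive constants. For $|\tau|\le1$,
\begin{equation}\label{bilinear}
\int_{|h|<\varepsilon}\Big(\|D_hu\;D_hD_\tau z\|_{L^1}+\|D_hz\;D_hD_\tau u\|_{L^1}\Big)\frac{dh}{|h|^{n+2s}}\le K|\tau|^\beta\|g\|.
\end{equation}
If $s>\frac12$, then also
\begin{equation}\label{W11}
\int_{|h|<\varepsilon}\|D_hu\|_{W^{1,1}(\R^n)}\,|h|^{1-n-2s}\,dh\le K.
\end{equation}
\end{lemma}
\begin{proof}
Normalize $\|g\|=1$. Let $I(h)$ be the sum of the two norms in \eqref{bilinear}, and put $\ell=\min\{|h|,|\tau|\}$.

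If $s<\frac12$, then $u\in H^\nu$ and $z\in H^{2s}$. By \eqref{diff},
\[
I(h)\le K|h|^\nu|\tau|^{2s}+K|h|^{2s}|h|^{\nu-2s}|\tau|^{2s},
\]
and \eqref{bilinear} follows because $\nu>2s$. If $s=\frac12$, then $I(h)\le K|h|^\nu\ell^\nu$ with $\frac12<\nu<1$, so the integral is at most $K|\tau|^{2\nu-1}=K|\tau|^\beta$.

Let $s>\frac12$ and $\rho=|h|+|\tau|$. Partition $\R^n$ into $E_0=\{d\le2\rho\}$ and $E_j=\{2^j\rho<d\le2^{j+1}\rho\}$, $j\ge1$, omitting the empty sets. Since $\nabla u\in H^{\nu-1}$ vanishes outside $\Omega$, \eqref{strip} gives
\[
\|D_hu\|_{L^2(E_j)}\le|h|\,\|\nabla u\|_{L^2(S_{2^{j+2}\rho})}\le K|h|(2^j\rho)^{\nu-1}.
\]
We also have
\[
\|D_hD_\tau z\|_{L^2(E_j)}\le K\ell\rho^{2s-1}(2^j\rho)^{\nu-2s}.
\]
For $j=0$ this follows from \eqref{diff} and $z\in H^\nu$. For $j\ge1$ we replace $z$ by $z_{2^{j-1}\rho}$ and use Lemma \ref{reg}(iii) with $\mu=0$. Both bounds remain true with $u$ and $z$ exchanged. As $2\nu-1-2s=-2\eta$, summation over $j$ gives $I(h)\le K|h|\ell\rho^{2s-1-2\eta}$. The integral in \eqref{bilinear} is therefore at most
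\[
K|\tau|^{2s-1-2\eta}\int_{|h|<|\tau|}|h|^{2-n-2s}\,dh+K|\tau|\int_{|h|>|\tau|}|h|^{-n-2\eta}\,dh\le K|\tau|^{1-2\eta}.
\]

For \eqref{W11}, use the same partition with $\rho=|h|$. For $j\ge1$, the Cauchy--Schwarz inequality, \eqref{diff}, and Lemma \ref{reg}(iii) with $\mu=\eta$ give
\[
\|D_h\nabla u\|_{L^1(E_j)}\le K(2^j\rho)^{1/2}\rho^{2s-1+\eta}(2^j\rho)^{\nu-2s-\eta}=K\rho^{2s-1+\eta}(2^j\rho)^{1-s-2\eta}.
\]
The same bound holds for $j=0$, since $\|\nabla u\|_{L^1(S_{3\rho})}\le K\rho^{s-\eta}$ by \eqref{strip}. Now $1-s-2\eta>0$ and $2^j\rho\le K$, so we may sum over $j$. Together with $\|D_hu\|_{L^1}\le K|h|$, this gives $\|D_hu\|_{W^{1,1}}\le K|h|^{2s-1+\eta}$, and \eqref{W11} follows.
\end{proof}

\section{The optimal control problem}\label{sec:control}
Given $\widehat u\in L^2(\Omega)$, the control problem is to minimize $\frac12\|u(\vartheta)-\widehat u\|^2$ over a set of admissible parameters. We examine two such sets.

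\subsection{Non-uniqueness for two-point parameters}
The set used in \cite{dg} is $\mathcal C=\{\vartheta:\ 0<\vartheta_0\le\vartheta\le\vartheta_1,\ \|\vartheta\|_{1,\infty}\le C\}$. Let $\vartheta_0<1<\min\{\vartheta_1,C\}$.

\begin{prop}\label{counter}
Let $\sigma=1$ and $s\in(0,1)$. Suppose that $u=u(1)$ is smooth and nonconstant on some ball in $\Omega$. Then there is a symmetric $\omega\in C_c^\infty(\Omega\times\Omega)$ such that
\[
1\pm\omega\in\mathcal C,\qquad u(1\pm\omega)=u,\qquad I_\omega:=\iint|\omega|\,\Ds u\cdot\Ds u\,dy\,dx>0.
\]
Consequently, \eqref{old} fails for every $n\ge1$ and every $s\in(0,1)$.
\end{prop}
\begin{proof}
Near a point where $\nabla u\ne0$, choose three small disjoint balls $U_1,U_2,U_3$ such that $u(y)-u(x)$ and $\gamma(x,y)$ are smooth and nonzero on $U_i\times U_j$ for $i\ne j$. Take $\psi_i\in C_c^\infty(U_i)$ with integral one, put $\psi_4=\psi_1$, and define
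\[
F(x,y)=\sum_{i=1}^3\big(\psi_i(x)\psi_{i+1}(y)-\psi_{i+1}(x)\psi_i(y)\big),\qquad \omega=\frac{c\,F(x,y)}{(u(y)-u(x))\gamma(x,y)},
\]
with $\omega=0$ off the support of $F$. The function $F$ is antisymmetric, and its integral in either variable vanishes. Hence $\omega$ is symmetric and
\[
\A_\omega(u,v)=c\iint F(x,y)\big(v(y)-v(x)\big)\,dy\,dx=0\qquad\forall\,v\in V_c.
\]
A small $c>0$ gives the first assertion.

Now take any nonzero $u\in C_c^\infty(\Omega)$, define the smooth function $f$ by \eqref{strong} with $\vartheta=1$, and let $\widehat u=u$. Both $1+\omega$ and $1-\omega$ are smooth optimal parameters with $\delta=0$, and they lead to the same discrete problem. For $m=l=t=1$ and $M=N\to\infty$, the right-hand side of \eqref{old} tends to zero for both. By the triangle inequality, the two left-hand sides add up to at least $2I_\omega$, whatever $\vartheta_M^*$ is.
\end{proof}

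The argument in \cite{dg} tests the state equation with $u^*\,{\rm sign}(\vartheta^*-\vartheta_M^*)$. This function depends on both $x$ and $y$, so it is not an admissible test function. Positivity of $f$ does not restore uniqueness, since Proposition \ref{counter} applies to the state constructed in Section \ref{sec:sharp}.

\subsection{Stability for product parameters}
Fix integers $1\le k\le r$, a function $\bar q\in W^{r,\infty}(\R^n)$, and constants $0<q_0<q_1$ and $C$. The admissible set is now
\[
\Q:=\{q\in W^{k,\infty}(\R^n):\ q=\bar q\mbox{ outside }\Omega,\ \ q_0\le q\le q_1,\ \ \|q\|_{k,\infty}\le C\}.
\]
The choice $k=1$ corresponds to the Lipschitz bound in $\mathcal C$. The following identity holds in Cases 1 and 2, with $\sigma$ merely measurable.

\begin{lemma}\label{identity}
Let $f\in L^2(\Omega)$. Let $p$ and $q$ be measurable and bounded between positive constants, with $p/q-1\in V_c$. Then
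\begin{equation}\label{id}
\int_\Omega f\,\frac{(p-q)^2}{pq}\,dx=\A_q\Big(u(q)-u(p),\,\frac pq-1\Big).
\end{equation}
The same holds for the Galerkin solutions in any closed subspace of $V_c$ that contains $p/q-1$ and $1-q/p$. In particular, if $f>0$ almost everywhere, then $u(p)=u(q)$ implies $p=q$.
\end{lemma}
\begin{proof}
Let $v_1=p/q-1$ and $v_2=1-q/p$. Then $v_2=v_1/(1+v_1)$ is a Lipschitz function of $v_1$ on its range, so $v_2\in V_c$. We have
\[
q(x)q(y)\big(v_1(y)-v_1(x)\big)=q(x)p(y)-p(x)q(y)=p(x)p(y)\big(v_2(y)-v_2(x)\big).
\]
Hence $(f,v_2)=\A_p(u(p),v_2)=\A_q(u(p),v_1)$. Subtract this from $(f,v_1)=\A_q(u(q),v_1)$, and note that $v_1-v_2=(p-q)^2/(pq)$.
\end{proof}

\begin{thm}\label{stab}
Assume {\rm(H)}. For all $p,q\in\Q$,
\begin{equation}\label{holder}
\|p-q\|\le K\|u(p)-u(q)\|^{k/(k+2s)}.
\end{equation}
If in addition $p-q\in H^{2s}$ and $q\in W^{j,\infty}$ for an integer $j\ge2s$, then
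\begin{equation}\label{mult}
\|p-q\|^2\le K\|p-q\|_{H^{2s}}\|u(p)-u(q)\|.
\end{equation}
\end{thm}
\begin{proof}
Let $b=p-q$ and $w=u(q)-u(p)$. Under the additional assumptions, $1/q$ is a multiplier on $H^{2s}$. Then \eqref{id} and Lemma \ref{reg}(i) give
\[
f_0q_1^{-2}\|b\|^2\le K\|b/q\|_{H^{2s}}\|w\|\le K\|b\|_{H^{2s}}\|w\|,
\]
which is \eqref{mult}. If $k\ge2s$, then $\|b\|_{H^{2s}}\le\|b\|^{1-2s/k}\|b\|_{H^k}^{2s/k}\le K\|b\|^{1-2s/k}$, and \eqref{holder} follows.

It remains to prove \eqref{holder} for $k=1$ and $s>\frac12$. Replacing $\sigma$ by $\sigma(x,y)q(x)q(y)$ and $p$ by $p/q$, we may assume that $q=1$. Put $v=u(p)$.

We first smooth $b$. For $0<\lambda\le1$ let $\psi=(1-\lambda^2\Delta)^{-1}b$. This is the convolution of $b$ with a probability density whose first absolute moment is $K\lambda$. Thus $|\nabla\psi|\le K$ and $|\psi-b|\le K\lambda$. By Plancherel's theorem, $\|\psi\|_{H^2}\le K/\lambda$. Choose $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $\{d\ge\lambda\}$ and $|\nabla^i\chi|\le K\lambda^{-i}$ for $i\le2$. Set $\phi=\chi\psi$ and $e=b-\phi$. Since $|b|+|\psi|\le K\lambda$ on $S_\lambda$,
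\begin{equation}\label{phi}
|\nabla\phi|\le K,\qquad |e|\le K\lambda,\qquad \|\phi\|_{H^2}\le K\lambda^{-1},\qquad \|\phi\|_{H^{2s}}\le K\lambda^{1-2s}.
\end{equation}
Moreover, $e=-\lambda^2\Delta\phi+\zeta$, where
\[
\zeta=(1-\chi)b+\lambda^2(2\nabla\chi\cdot\nabla\psi+\psi\Delta\chi),\qquad |\zeta|\le K\lambda\,{\bf 1}_{S_\lambda}.
\]

Next, test the equation for $u(1)$ with $\phi$ and the equation for $v$ with $\phi/p$. Because $p=1+\phi+e$,
\[
p(x)\phi(y)-p(y)\phi(x)=\big(1+e(x)+e(y)\big)\big(\phi(y)-\phi(x)\big)-\big((e\phi)(y)-(e\phi)(x)\big).
\]
Subtracting the two equations, we obtain
\begin{equation}\label{id2}
\int_\Omega f\,\frac{\phi b}{p}\,dx=\A_1(w,\phi)+\A_1(v,e\phi)-2\int e\,\Gamma(v,\phi)\,dx.
\end{equation}
The left-hand side is at least $K^{-1}\|b\|^2-K\lambda\|b\|$. By Lemma \ref{reg}(i), (ii) and \eqref{phi},
\[
|\A_1(w,\phi)|\le K\lambda^{1-2s}\|w\|,\qquad |\A_1(v,e\phi)|\le K\|e\phi\|\le K\lambda(\|b\|+\lambda).
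\]

We claim that the last term in \eqref{id2} is $O(\lambda^2)$. By \eqref{strip} and \eqref{W11},
\[
\Big|\int\zeta\,\Gamma(v,\phi)\,dx\Big|\le K\lambda\int_{|h|<\varepsilon}\|D_hv\|_{L^1(S_\lambda)}|h|^{1-n-2s}\,dh\le K\lambda^2.
\]
So it suffices to bound, uniformly in $\lambda$,
\[
-\int\Delta\phi\;\Gamma(v,\phi)\,dx=\int_{|h|<\varepsilon}\int\nabla\phi\cdot\nabla_x\big(\sigma(x,x+h)\,D_hv\,D_h\phi\big)\,dx\,\frac{dh}{|h|^{n+2s}}.
\]
The terms in which the derivative falls on $\sigma$ or on $D_hv$ are bounded by \eqref{W11}, since $|D_h\phi|\le K|h|$. The remaining term converges absolutely, and by symmetry it equals
\[
\iint\nabla\phi(x)\cdot\big(\nabla\phi(y)-\nabla\phi(x)\big)\big(v(y)-v(x)\big)\gamma\,dy\,dx=\tfrac12\A_1\big(v,|\nabla\phi|^2\big).
\]
The function $|\nabla\phi|^2$ belongs to $H_0^1(\Omega)$ and is bounded by $K$. Hence this term is bounded by Lemma \ref{reg}(i), (ii), and the claim is proved.

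Young's inequality now gives $\|b\|^2\le K(\lambda^2+\lambda^{1-2s}\|w\|)$. If $0<\|w\|\le1$, choose $\lambda=\|w\|^{1/(1+2s)}$. If $w=0$, let $\lambda\to0$. If $\|w\|>1$, the estimate is trivial.
\end{proof}

\section{Finite dimensional approximation}\label{sec:fe}
Let $V_c^N\subset V_c$ and $W^M\subset W^{k,\infty}(\R^n)$ be finite dimensional spaces of functions that vanish outside $\Omega$. Here $N,M\ge1$ are the reciprocals of the grid sizes. Let $u_N(q)$ be the Galerkin solution of \eqref{weak} in $V_c^N$, and let $\Q^M:=\Q\cap(\bar q+W^M)$. The discrete problem is
\begin{equation}\label{disc}
\min_{q_M\in\Q^M}\ \tfrac12\|u_N(q_M)-\widehat u\|^2.
\end{equation}
By compactness, it has a solution whenever $\Q^M$ is not empty.

For the state space we assume that
\begin{equation}\label{V}
\inf_{v_N\in V_c^N}\|v-v_N\|_{H^s}\le K_1N^{s-\mu}\|v\|_{H^\mu}\qquad\forall\,v\in V_c\cap H^\mu,\quad \mu\in\{\nu_0,\nu\}.
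\end{equation}
For the parameter space we assume that, for each $\phi\in W^{r,\infty}(\R^n)$ vanishing outside $\Omega$, there is $\Pi\phi\in W^M$ with
\begin{equation}\label{W1}
\|\phi-\Pi\phi\|_{j,\infty}\le K_2M^{j-r}\|\phi\|_{r,\infty},\qquad j\in\{-1,0,k\}.
\end{equation}
For one of the estimates we also need $r\ge2s$ and
\begin{equation}\label{W2}
\|\phi-\Pi\phi\|_{H^{2s}}\le K_3M^{2s-r}\|\phi\|_{r,\infty},\qquad \|\phi_M\|_{H^{2s}}\le K_3M^{2s}\|\phi_M\|\quad\forall\,\phi_M\in W^M.
\end{equation}

Apart from the case $j=-1$, these are standard properties \cite{ab,bs,schu} of the following spaces.
\begin{itemize}
\item On a polyhedral domain with shape-regular quasiuniform grids, continuous Lagrange elements satisfy \eqref{V}. If their degree is $l\ge\max\{1,r-1\}$, they satisfy \eqref{W1} with $k=1$, and also \eqref{W2} if $s<\frac34$.
\item On any Lipschitz domain and for any $s$, one may use the uniform tensor-product B-splines of degree $l\ge\max\{2,k,r-1\}$ supported in $\overline\Omega$. The B-splines that cross the boundary can be dropped from a quasi-interpolant, because the functions being approximated vanish outside $\Omega$.
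\end{itemize}
In both examples the case $j=-1$ is obtained, for large $M$, by correcting the usual approximant $I\phi$. Divide $\R^n$ into cubes $T$ of side $1/M$. For each $T$ meeting $\Omega$, choose a hat function or B-spline $\chi_T\in W^M$ with integral one, supported within distance $K/M$ of $T$. Set
\[
\Pi\phi=I\phi+\sum_Tc_T\chi_T,\qquad c_T=\int_T(\phi-I\phi)\,dx.
\]
The correction is $O(M^{-r})$ in $L^\infty$, so inverse inequalities preserve the other bounds. The error is the sum of the functions $(\phi-I\phi){\bf 1}_T-c_T\chi_T$. These have mean zero and size $O(M^{-r})$, and they are supported in balls of radius $K/M$ with bounded overlap. The $L^1$ Poincar\'e inequality on these balls gives \eqref{W1} for $j=-1$.

We need two lemmas.

\begin{lemma}\label{state}
Assume {\rm(H)} and \eqref{V}. Then $\|u(q)-u_N(q)\|\le KN^{-\alpha}$ for all $q\in\Q$.
\end{lemma}
\begin{proof}
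Let $e=u(q)-u_N(q)$. C\'ea's lemma, \eqref{V}, and Lemma \ref{reg}(ii) give $\en e\le KN^{s-\nu}$. Let $z$ be as in Lemma \ref{reg} with $g=e$. By Galerkin orthogonality,
\[
\|e\|^2=\A_q(e,z)\le K\en e\inf_{z_N\in V_c^N}\en{z-z_N}\le KN^{s-\nu}N^{s-\nu_0}\|e\|=KN^{-\alpha}\|e\|.
\]
\end{proof}

\begin{lemma}\label{cons}
Assume {\rm(H)}. For $p,q\in\Q$ and $0<\lambda\le1$,
\[
\|u(p)-u(q)\|\le K\big(\lambda^\beta\|p-q\|_{0,\infty}+\lambda^{\beta-1}\|p-q\|_{-1,\infty}\big).
\]
\end{lemma}
\begin{proof}
Let $b=p-q$, $u=u(q)$, and $w=u-u(p)$. Let $z\in V_c$ solve $\A_p(z,v)=(w,v)$ for all $v\in V_c$. Since
\[
2\big(p(x)p(y)-q(x)q(y)\big)=b(x)(p+q)(y)+(p+q)(x)b(y),
\]
symmetry gives
\begin{equation}\label{dual}
\|w\|^2=\A_p(u,z)-\A_q(u,z)=\int bG\,dx,\qquad G(x):=\int(p+q)(y)\,\Ds u\cdot\Ds z\,dy.
\end{equation}
We have $\|G\|_{L^1}\le K\en u\,\en z\le K\|w\|$. Write
\[
G(x)=\int_{|h|<\varepsilon}(p+q)(x+h)\,\sigma(x,x+h)\,D_hu(x)\,D_hz(x)\,\frac{dh}{|h|^{n+2s}},
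\]
and apply $D_\tau$, $|\tau|\le1$, using the product rule for differences. The difference of the Lipschitz factor contributes at most $K|\tau|\,\|w\|$ in $L^1$. After a translation in $x$, the other two terms are bounded by \eqref{bilinear} with $\tau$ and with $-\tau$. Thus $\|D_\tau G\|_{L^1}\le K|\tau|^\beta\|w\|$.

The mollification $G_\lambda$ of $G$ at scale $\lambda$ therefore satisfies
\[
\|G-G_\lambda\|_{L^1}\le K\lambda^\beta\|w\|,\qquad \|G_\lambda\|_{W^{1,1}}\le K\lambda^{\beta-1}\|w\|.
\]
Inserting $G=(G-G_\lambda)+G_\lambda$ in \eqref{dual} completes the proof.
\end{proof}

We say that $q^*\in\Q\cap W^{r,\infty}$ lies {\em well inside} $\Q$ if, for some $M_0\ge1$ and with $K_*=K_2\|q^*-\bar q\|_{r,\infty}$,
\begin{equation}\label{inside}
q_0+K_*M_0^{-r}\le q^*\le q_1-K_*M_0^{-r},\qquad \|q^*\|_{k,\infty}+K_*M_0^{k-r}\le C.
\end{equation}
For $k<r$, this holds whenever $q_0<\inf q^*$, $\sup q^*<q_1$, and $\|q^*\|_{k,\infty}<C$. For $k=r$, the constant $C$ must also be large enough. We now state the main theorem.

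\begin{thm}\label{main}
Assume {\rm(H)}, \eqref{V}, and \eqref{W1}. Let $q^*\in\Q\cap W^{r,\infty}$ satisfy \eqref{inside}, let $u^*=u(q^*)$, and let $\|\widehat u-u^*\|\le\delta$. With $\alpha$ and $\beta$ as in \eqref{exps}, set
\[
E:=\delta+N^{-\alpha}+M^{-r-\beta}.
\]
There is a constant $K$, independent of $N$, $M$, $\delta$, and $\widehat u$, such that for all $N$ and all $M\ge M_0$, every solution $q_M^*$ of \eqref{disc} satisfies $\|u^*-u_N(q_M^*)\|\le KE$ and
\begin{equation}\label{est1}
\|q^*-q_M^*\|\le KE^{k/(k+2s)}.
\end{equation}
If moreover $r\ge2s$ and \eqref{W2} holds, then
\begin{equation}\label{est2}
\|q^*-q_M^*\|\le KM^{2s}E.
\end{equation}
\end{thm}
\begin{proof}
Let $\widetilde q_M=\bar q+\Pi(q^*-\bar q)$. By \eqref{W1} and \eqref{inside}, $\widetilde q_M\in\Q^M$. Lemma \ref{cons} with $\lambda=1/M$ gives $\|u(\widetilde q_M)-u^*\|\le KM^{-r-\beta}$. By the optimality of $q_M^*$ and Lemma \ref{state},
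\[
\|u_N(q_M^*)-u^*\|\le\delta+\|u_N(\widetilde q_M)-\widehat u\|\le2\delta+\|u_N(\widetilde q_M)-u(\widetilde q_M)\|+\|u(\widetilde q_M)-u^*\|\le KE.
\]
A second application of Lemma \ref{state} gives $\|u(q_M^*)-u^*\|\le KE$. Now \eqref{est1} follows from \eqref{holder}.

For \eqref{est2}, let $b=q_M^*-q^*$. By \eqref{W1} and \eqref{W2},
\[
\|b\|_{H^{2s}}\le K_3M^{2s}\|q_M^*-\widetilde q_M\|+KM^{2s-r}\le KM^{2s}\big(\|b\|+M^{-r}\big).
\]
Since $\beta\le2s$, we have $M^{-r}\le M^{2s}E$. Hence \eqref{mult}, with $q=q^*$, gives
\[
\|b\|^2\le KM^{2s}E\big(\|b\|+M^{2s}E\big),
\]
and \eqref{est2} follows from Young's inequality.
\end{proof}

The estimates carry over to $\vartheta^*=q^*(x)q^*(y)$ and $\vartheta_M^*=q_M^*(x)q_M^*(y)$. Indeed, $|\vartheta^*-\vartheta_M^*|\le q_1(|b(x)|+|b(y)|)$, so \eqref{est1} and \eqref{est2} bound $\vartheta^*-\vartheta_M^*$ in $L^2((\Omega\cup\Omega_{\mathcal I})^2)$.

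They also bound the left-hand side of \eqref{old} if $u^*$ is bounded and belongs to $H^\mu$ for some $\mu\in(2s,2)$. The latter condition is automatic for $s<\frac12$, and without it the right-hand side of \eqref{old} does not tend to zero. To see the bound, note that the left-hand side of \eqref{old} is at most $2q_1\|b\|\,\|\Gamma(u^*,u^*)\|$. We have
\[
\|D_h^2u^*\|_{L^4}^2\le4\|u^*\|_{0,\infty}\|D_h^2u^*\|\le K|h|^\mu.
\]
As $\mu/2<1$, Marchaud's inequality gives $\|D_hu^*\|_{L^4}^2\le K|h|^\mu$. Minkowski's inequality then gives $\Gamma(u^*,u^*)\in L^2$.

\subsection{Discontinuous parameters}
The computations in \cite{dg} include Case 2 and discontinuous parameters, which \eqref{old} does not address. For piecewise constant elements, \eqref{id} holds exactly at the discrete level, and this allows us to treat both.

In this subsection $\Omega$ is polyhedral, $0\le s<\frac12$, and $f\in L^2(\Omega)$ with $f\ge f_0>0$. The functions $\sigma$ and $\bar q$ are merely measurable, with $q_0\le\bar q\le q_1$. Take two nested, shape-regular, quasiuniform triangulations of $\Omega$ of sizes $1/M$ and $1/N$, with $N\ge M\ge2$. Let $V_c^N$ consist of the piecewise constants on the fine grid. Let $\Q^M$ consist of the functions with values in $[q_0,q_1]$ that are piecewise constant on the coarse grid and equal to $\bar q$ outside $\Omega$. No other constraint is imposed. Put $\Lambda_N=N^{2s}$ in Case 1 and $\Lambda_N=\log N$ in Case 2.

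\begin{thm}\label{pc}
In this setting, every solution $q_M^*$ of \eqref{disc} satisfies
\begin{equation}\label{pc1}
\|q_M-q_M^*\|\le K(\Lambda_M\Lambda_N)^{1/2}\|u_N(q_M)-\widehat u\|\qquad\forall\,q_M\in\Q^M.
\end{equation}
In Case 2, let $q^*$ be measurable, with values in $[q_0,q_1]$ and $q^*=\bar q$ outside $\Omega$. Suppose that $u^*=u(q^*)$ is bounded and that $\|\widehat u-u^*\|\le\delta$. If $v_N\in V_c^N$ is the elementwise average of $u^*$, then
\begin{equation}\label{pc2}
\|q^*-q_M^*\|\le K\log N\Big(\delta+\en{u^*-v_N}+N^{-1}+(\log N)^{1/2}\inf_{q_M\in\Q^M}\|q^*-q_M\|\Big).
\end{equation}
\end{thm}
\begin{proof}
Let $v\in V_c^N$. Then $D_hv(x)\ne0$ only if both $x$ and $x+h$ lie within distance $|h|$ of the element boundaries. Hence
\begin{equation}\label{inv}
\|D_hv\|^2\le K\min\{1,N|h|\}\|v\|^2,\qquad \en v^2\le K\Lambda_N\|v\|^2.
\end{equation}
The same holds on the coarse grid with $M$ in place of $N$. The functions $q_M^*/q_M-1$ and $1-q_M/q_M^*$ are piecewise constant on the coarse grid and belong to $V_c^N$. The Galerkin form of \eqref{id} and \eqref{inv} give
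\[
\|q_M-q_M^*\|^2\le K(\Lambda_M\Lambda_N)^{1/2}\|q_M-q_M^*\|\,\|u_N(q_M)-u_N(q_M^*)\|.
\]
By optimality, the last factor is at most $2\|u_N(q_M)-\widehat u\|$. This proves \eqref{pc1}.

In Case 2, let $b=q_M-q^*$ and $e=u_N(q_M)-v_N$. From
\[
\A_{q_M}(e,e)=\A_{q^*}(u^*-v_N,e)+(\A_{q^*}-\A_{q_M})(v_N,e)
\]
and the Cauchy--Schwarz inequality, we obtain
\[
\en e^2\le K\en{u^*-v_N}^2+K\int b^2\,\Gamma(v_N,v_N)\,dx.
\]
In the last integral, the increments $|h|>N^{-3}$ contribute at most $K\|b\|^2\log N$, because $v_N$ is bounded. The increments $|h|\le N^{-3}$ contribute at most $KN^{-2}$, by \eqref{inv} and the boundedness of $b$. Finally, $\|u_N(q_M)-\widehat u\|\le\delta+K\en e+K\en{u^*-v_N}$. Inserting these bounds in \eqref{pc1} and using the triangle inequality gives \eqref{pc2}.
\end{proof}

If $q^*$ has bounded variation in $\Omega$, the infimum in \eqref{pc2} is $O(M^{-1/2})$.

\section{Sharpness of the estimates}\label{sec:sharp}
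For $k=r$ and $N^{-\alpha}+M^{-r-\beta}\le\delta$, estimate \eqref{est1} gives the error $O(\delta^{r/(r+2s)})$. For $s<\frac12$, \eqref{est2} gives the same error already for $k=1$, if $M\sim\delta^{-1/(r+2s)}$ and $N^{-\alpha}\le\delta$. We show that this exponent is the best possible.

\begin{thm}\label{lower}
Let $n,r\ge1$ be integers. For $s<\frac12$, take any data satisfying {\rm(H)}. For $\frac12\le s<1$, let $\Omega$ be the unit ball, $\sigma=1$, and $\varepsilon$ sufficiently large, and take the source $f$ constructed below, which satisfies {\rm(H)}. For each $c_0\in(0,\frac12)$ there is $c>0$ such that, for every small $\delta>0$, some $p$ with $p-1\in C_c^\infty(\Omega)$ satisfies
\[
\|p-1\|_{r,\infty}\le c_0,\qquad \|u(p)-u(1)\|\le\delta,\qquad \|p-1\|\ge c\,\delta^{r/(r+2s)}.
\]
\end{thm}
\begin{proof}
Let $p=1+b$ with $b=\lambda^r\psi(x)\cos(x_1/\lambda)$. Here $\psi\in C_c^\infty(\Omega)$ is nonzero and so small that $\|b\|_{r,\infty}\le c_0$ for all $\lambda\le1$. For small $\lambda$ we have $\|b\|\ge\frac12\lambda^r\|\psi\|$. It is therefore enough to prove that $w=u(1)-u(p)$ satisfies
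\begin{equation}\label{goal}
\|w\|\le K\lambda^{r+2s}.
\end{equation}
Integration by parts gives $\|b\|_{-1,\infty}\le K\lambda^{r+1}$. So for $s<\frac12$, \eqref{goal} follows from Lemma \ref{cons}.

For $s\ge\frac12$ we construct a state that is constant on a ball, although its source is positive. Let $B_\rho$ be the ball of radius $\rho$ centered at the origin. The function $u_0=(1-|x|^2)_+^s\in V_c$ satisfies $(-\Delta)^su_0=c_1$ in $\Omega=B_1$ for a constant $c_1>0$ \cite{getoor}. Choose $\chi\in C_c^\infty(B_2)$ with $\chi=1$ on $B_1$, and for $\rho<\frac14$ set
\[
u=u_0+\chi(\cdot/\rho)(1-u_0).
\]
The added term is smooth, has size $O(\rho^2)$, and has second derivatives bounded uniformly in $\rho$. Its fractional Laplacian is therefore $O(\rho^{2-2s})$. Fix $\rho$ so that $(-\Delta)^su\ge c_1/2$ in $\Omega$. For $\varepsilon\ge2$, \eqref{split} shows that $u=u(1)$ for the source
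\[
f=c_s(-\Delta)^su-2u\int_{|h|\ge\varepsilon}|h|^{-n-2s}\,dh.
\]
This function is smooth in $\Omega$, belongs to $H^{1/2}(\Omega)$, and is uniformly positive for large $\varepsilon$.

Take $\psi$ supported in $B_{\rho/2}$, and use \eqref{dual} with $q=1$. Since $u=1$ on $B_\rho$ and $p=1$ outside $B_\rho$, for $x\in B_{\rho/2}$ we have
\[
G(x)=f(x)z(x)-2\int_{\Omega\setminus B_\rho}\frac{(1-u(y))\,z(y)}{|x-y|^{n+2s}}\,dy.
\]
The integral is smooth on $B_{\rho/2}$, and its derivatives up to order two are bounded by $K\|z\|$. The parameter $p$ is Lipschitz uniformly in $\lambda$, so Lemma \ref{reg}(iii) gives $\|\psi G\|_{H^{2s}}\le K\|w\|$. Let $h=(\pi\lambda,0,\dots,0)$. Translation by $h$ reverses the sign of the cosine. Since $\psi G$ has compact support, \eqref{diff} gives
\[
\|w\|^2=\lambda^r\int\cos(x_1/\lambda)\,\psi G\,dx=\frac{\lambda^r}4\int\cos(x_1/\lambda)\,D_h^2(\psi G)\,dx\le K\lambda^{r+2s}\|w\|,
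\]
which is \eqref{goal}.
\end{proof}

Let $\bar q=1$, $q_0<1<q_1$, and $C>1$. For small $c_0$, both $1$ and $p$ satisfy \eqref{inside}, uniformly in $\delta$. The observation $\widehat u=u(1)$ is within $\delta$ of both states. Thus any reconstruction from $\widehat u$ has an error of at least $\frac c2\delta^{r/(r+2s)}$ for one of the two parameters. In particular, for $s<\frac12$ the factor $M^{2s}$ multiplying $\delta$ in \eqref{new2} cannot be replaced by a smaller power of $M$.

\section{Conclusions}\label{sec:concl}
One state does not determine a general two-point diffusion parameter. With a positive source, it does determine a Lipschitz parameter of product form that is known outside the domain. Under the assumptions of Theorem \ref{main}, with $k=r$ and fine enough grids, least squares recovers such a parameter at the optimal rate $\delta^{r/(r+2s)}$ for every $s\in(0,1)$, despite the boundary singularity of the state.

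Several questions remain open. For $s\ge\frac12$, the last term in \eqref{new2} falls short of the interpolation order by $2s-1+2\eta$, and we do not know whether this loss is necessary. We also make no claim that the dependence on $N$ is optimal. Finally, our arguments use the sign of $f$ and the product structure. They do not cover sources that change sign, or the midpoint form $\vartheta(\frac{x+y}2)$ used in the computations of \cite{dg}.

\end{document}
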